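# A short convergence proof for multisplitting methods with $K+1$ relaxed parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Huang, Jing and Zhang proved that the nonstationary multisplitting method with $K+1$ relaxed parameters converges for an H-matrix, provided that the splittings are H-compatible and do not enlarge the diagonal, and that the parameters lie in explicit intervals. We give a short, self-contained proof under the same hypotheses. It needs one convergent matrix series and the triangle inequality. With one further lemma, the argument covers ILU splittings on the same intervals. It also covers the two-stage method with H-compatible outer splittings, H-compatible or ILU inner splittings, and parameters in $(0,1]$. An example shows that a larger range stated for the two-stage method can fail when the numbers of inner iterations vary.

*MSC:* 65F10

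*Keywords:* Multisplitting; H-matrix; Weighted maximum norm; ILU factorization

## 1. Introduction

We are concerned with the iterative solution of

$$Ax=b, \tag{1.1}$$

where $A\in\mathbb R^{n\times n}$ is a nonsingular H-matrix. Multisplitting methods for (1.1) go back to O'Leary and White [1], and Frommer and Mayer [2] analyzed their relaxed forms. Nonstationary versions were treated by Mas et al. [3], two-stage versions by Bru et al. [4], and versions with ILU factorizations by Yun [5]. Cheng, Huang, Jing and Zhang [6] gave each of the $K$ splittings its own relaxation parameter and used one more for the outer step. Their main result is [6, Theorem 3.1].

The proofs of such results that we know majorize $|M^{-1}N|$ by $\langle M\rangle^{-1}|N|$ for each splitting $A=M-N$; see [6–8]. In [6] this requires the theory of H-splittings, Ostrowski's inequality $|M^{-1}|\le\langle M\rangle^{-1}$, and a comparison between inverses of M-matrices. The majorant is then tested on the Perron vector of a perturbed Jacobi matrix, using the continuity and monotonicity of the spectral radius.

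In this paper we prove the theorem without any of these tools. Instead of estimating $M^{-1}$, we work with the equation $My=Nx$. The splittings in question only divide the off-diagonal entries of $A$ between the new vector $y$ and the old vector $x$. A single weighted maximum norm therefore satisfies $\|y\|\le r\max\{\|x\|,\|y\|\}$ for all of them, with $r<1$, and the theorem follows.

The ingredients are classical. The estimate is the one used for the Gauss–Seidel method on diagonally dominant matrices (see [9] for the related criterion of Sassenfeld). After scaling, it is a special case of Hu's bound for $\|M^{-1}N\|_\infty$ [10]. The existence of suitable weights is also standard; compare [11, Lemma 6]. Our contribution is to show that these elementary facts, both proved below in a few lines, give the whole theorem.

Section 2 contains the notation, the algorithms and two lemmas. The main theorem and its ILU and two-stage counterparts are proved in Section 3. Section 4 gives two examples and Section 5 concludes.

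## 2. Notation and preliminaries

Inequalities and absolute values of vectors and matrices are taken entrywise. We write $\rho(X)$ for the spectral radius of $X$ and put $e=(1,\dots,1)^{\mathrm T}$. For $v>0$ let

$$\|x\|_v=\max_p |x_p|/v_p ,$$

so that $\|x\|_v\le t$ means $|x|\le tv$.

Write $A=D-B$ with $D=\operatorname{diag}(A)$. The comparison matrix of $A$ is $\langle A\rangle=|D|-|B|$, and $A$ is an *H-matrix* if $\langle A\rangle$ is nonsingular and $\langle A\rangle^{-1}\ge0$. A splitting $A=M-N$ is *H-compatible* if $\langle A\rangle=\langle M\rangle-|N|$, that is,

$$|m_{pp}|=|a_{pp}|+|n_{pp}|,\qquad |m_{pq}|+|n_{pq}|=|a_{pq}|\quad(p\ne q). \tag{2.1}$$

**Definition 2.1** ([1]). A *multisplitting* $\{M_k,N_k,E_k\}_{k=1}^K$ of $A$ consists of splittings $A=M_k-N_k$ with nonsingular $M_k$, and diagonal matrices $E_k\ge0$ with $\sum_kE_k=I$.

Throughout, the numbers of inner iterations $s(k,i)\ge1$ are arbitrary integers, and $\xi$ is the solution of (1.1).

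**Algorithm 2.1** ([6, Algorithm 2.3]). Choose $x^{(0)}$. For $i=1,2,\dots$ and each $k$, put $y^{(k,0)}=x^{(i-1)}$ and compute

$$y^{(k,j)}=\omega_kM_k^{-1}\big(N_ky^{(k,j-1)}+b\big)+(1-\omega_k)y^{(k,j-1)},\qquad j=1,\dots,s(k,i). \tag{2.2}$$

Then set

$$x^{(i)}=\omega\sum_{k=1}^KE_k\,y^{(k,s(k,i))}+(1-\omega)x^{(i-1)}. \tag{2.3}$$

**Algorithm 2.2** ([6, Algorithm 2.4]). Given inner splittings $M_k=B_k-C_k$, proceed as in Algorithm 2.1 with (2.2) replaced by

$$y^{(k,j)}=\omega_kB_k^{-1}\big(C_ky^{(k,j-1)}+N_kx^{(i-1)}+b\big)+(1-\omega_k)y^{(k,j-1)}. \tag{2.4}$$

**Remark 2.1.** The errors $x^{(i)}-\xi$ and $y^{(k,j)}-\xi$ obey the same recurrences with $b=0$. In the proofs we therefore take $b=0$ and $\xi=0$.

**Lemma 2.1.** *Let $A$ be an H-matrix. Then $D$ is nonsingular, $J=|D|^{-1}|B|$ has $\rho(J)<1$, and for every $r>\rho(J)$ there is a vector $v>0$ with $|B|v\le r|D|v$.*

**Proof.** Since $\langle A\rangle^{-1}\ge0$, no nonzero $z\ge0$ satisfies $\langle A\rangle z\le0$. If $a_{pp}=0$, the $p$th unit vector would be such a $z$. If $Jx=\lambda x$ with $x\ne0$ and $|\lambda|\ge1$, then $|x|\le J|x|$, so $|x|$ would be such a $z$. This proves the first two claims. For $r>\rho(J)$ the series $v=\sum_{m\ge0}(J/r)^me$ converges, $v\ge e$, and $Jv=r(v-e)\le rv$. $\square$

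Lemma 2.1 is all that the main theorem needs. The rest of this section is used only for Theorems 3.2 and 3.3.

Let $Q$ be a set of off-diagonal positions. An *ILU factorization* of $M$ with zero pattern $Q$ is a splitting $M=LU-C$, where $L$ is unit lower triangular, $U$ is upper triangular, both vanish on $Q$, and $C$ vanishes outside $Q$. When the pivots $u_{pp}$ are nonzero, these conditions determine $L$ and $U$ row by row.

Call a matrix $G$ with $n$ rows and at least $n$ columns *$r$-dominant* if each row $i$ satisfies

$$g_{ii}\ne0,\qquad \sum_{j\ne i}|g_{ij}|\le r|g_{ii}|.$$

It is classical that elimination preserves diagonal dominance (see [12]) and that H-matrices have ILU factorizations [13,14]. In the following version of that argument we keep the dropped entries in additional columns.

**Lemma 2.2.** *Let $M,N\in\mathbb R^{n\times n}$, $0<r<1$, and let $[M,\,N]$ be $r$-dominant. For every $Q$ the ILU factorization $M=LU-C$ exists, and $[U,\,L^{-1}C,\,L^{-1}N]$ is $r$-dominant.*

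**Proof.** We construct the rows $g_1,\dots,g_n$ of a matrix $G$ in turn. To obtain $g_i$, start with row $i$ of $[M,\,0,\,N]$ and call the current row $h$. For $p=1,\dots,n$, $p\ne i$, do the following.

(a) If $(i,p)\in Q$, put $c_{ip}=-h_p$ and add $c_{ip}$ to entry $p$ of both the first and the second block.

(b) If $(i,p)\notin Q$ and $p<i$, put $l_{ip}=h_p/g_{pp}$ and subtract $l_{ip}g_p$ from $h$.

Assume that the earlier rows are $r$-dominant, and let $\sigma=\sum_{j\ne i}|h_j|\le r|h_i|$. Operation (a) leaves $h_i$ unchanged and does not increase $\sigma$. In (b), let $t=|l_{ip}g_{pi}|$. The entry $h_p$ disappears, and the other off-diagonal entries gain at most $r|h_p|-t$ in total. The new values thus satisfy

$$0\le\sigma'\le\sigma-t\le r(|h_i|-t)\le r|h_i'| .$$

Moreover $t\le\sigma<|h_i|$, so $h_i'\ne0$. Hence $G$ is $r$-dominant.

Set $l_{ii}=1$, and let all unassigned entries of $L$ and $C$ be zero. The first block $U$ of $G$ is upper triangular and vanishes on $Q$. Summing the operations on each row gives $LG=[M+C,\,C,\,N]$, which proves the lemma. $\square$

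## 3. Convergence of the methods with $K+1$ relaxed parameters

For an H-matrix $A$, put $\rho=\rho(J)$ and $\bar\rho=\max_k\{\omega_k\rho+|1-\omega_k|\}$. The parameter range is

$$0<\omega_k<\frac{2}{1+\rho}\quad(k=1,\dots,K),\qquad 0<\omega<\frac{2}{1+\bar\rho}. \tag{3.1}$$

In [6], $\bar\rho$ is written with $\rho(J+\varepsilon ee^{\mathrm T})$, $\varepsilon\to0^+$, in place of $\rho$. The limit is the number above, and keeping $\varepsilon>0$ could only shrink the range.

**Theorem 3.1** ([6, Theorem 3.1]). *Let $A$ be an H-matrix, and let $\{M_k,N_k,E_k\}_{k=1}^K$ be a multisplitting in which every splitting is H-compatible and $\operatorname{diag}(|M_k|)\le|D|$. If (3.1) holds, then Algorithm 2.1 converges to $\xi$ for every $x^{(0)}$.*

**Proof.** Put

$$\beta(r)=\max_k\{\omega_kr+|1-\omega_k|\},\qquad \gamma(r)=\omega\beta(r)+|1-\omega|.$$

By (3.1) and $\rho<1$, both functions are less than $1$ at $r=\rho$. Fix $r\in(\rho,1)$ at which they are still less than $1$, take $v$ from Lemma 2.1, and write $\|\cdot\|=\|\cdot\|_v$.

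By (2.1) and the diagonal hypothesis, $N_k$ has zero diagonal, so $\operatorname{diag}(M_k)=D$ and $|D-M_k|+|N_k|=|B|$. Suppose that $M_ky=N_kx$, and let $\mu=\max\{\|x\|,\|y\|\}$. Then

$$|D||y|=\big|(D-M_k)y+N_kx\big|\le\mu|B|v\le\mu r|D|v ,$$

that is, $\|y\|\le r\max\{\|x\|,\|y\|\}$. As $r<1$, this rules out $\|y\|>\|x\|$, and so

$$\|M_k^{-1}N_kx\|\le r\|x\|\qquad\text{for all }x. \tag{3.2}$$

Each step (2.2) therefore multiplies the norm by at most $\beta(r)<1$. Since $s(k,i)\ge1$, we get $\|y^{(k,s(k,i))}\|\le\beta(r)\|x^{(i-1)}\|$. In each component, the sum in (2.3) is a convex combination, so it obeys the same bound. Hence

$$\|x^{(i)}\|\le\gamma(r)\|x^{(i-1)}\| , \tag{3.3}$$

and $x^{(i)}\to0$. $\square$

**Remark 3.1.** Letting $r\downarrow\rho$ in (3.3) gives, in any norm,

$$\limsup_{i\to\infty}\|x^{(i)}-\xi\|^{1/i}\le\omega\bar\rho+|1-\omega|.$$

For the other two theorems it is convenient to scale. With $V=\operatorname{diag}(v_1,\dots,v_n)$, replace every matrix $X$ by $V^{-1}XV$ and every vector $x$ by $V^{-1}x$. This preserves diagonal matrices, H-compatibility, ILU factorizations and the form of both algorithms. It turns $\|\cdot\|_v$ into $\|\cdot\|_\infty$ and makes $A$ $r$-dominant.

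The argument for (3.2) applies to any $r$-dominant matrix $[M,\,N]$ with $M$ square and $r<1$. Indeed, row $p$ of $My=Nx$ gives $|y_p|\le r\max\{\|x\|_\infty,\|y\|_\infty\}$. Hence $M$ is nonsingular (take $x=0$), and

$$\|M^{-1}N\|_\infty\le r. \tag{3.4}$$

**Theorem 3.2** ([6, Theorem 3.3]). *Let $A$ be an H-matrix and let $A=L_kU_k-N_k$, $k=1,\dots,K$, be its ILU factorizations with arbitrary zero patterns. If (3.1) holds, then Algorithm 2.1 with $M_k=L_kU_k$ converges to $\xi$ for every $x^{(0)}$.*

**Proof.** Choose $r$ and $v$ as in Theorem 3.1, and scale. By Lemma 2.2 applied to $[A,\,0]$, the matrix $[U_k,\,L_k^{-1}N_k]$ is $r$-dominant. Now (3.4) gives (3.2), and the rest of the proof is unchanged. $\square$

**Theorem 3.3.** *Let $A$ be an H-matrix with H-compatible outer splittings $A=M_k-N_k$. Let each inner splitting $M_k=B_k-C_k$ be H-compatible or an ILU factorization. Then Algorithm 2.2 converges to $\xi$ for every $x^{(0)}$ in each of the following cases:*

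(i) *$0<\omega\le1$ and $0<\omega_k\le1$ for all $k$;*

(ii) *all $N_k$ and $C_k$ have zero diagonal, and (3.1) holds.*

**Proof.** In both cases (3.1) holds, so we may choose $r$ and $v$ as before and scale. By (2.1), row $p$ of $[M_k,\,N_k]$ has a diagonal entry of modulus $|a_{pp}|+d$, where $d=|(N_k)_{pp}|$. The moduli of its other entries sum to at most $r|a_{pp}|+d$. For an H-compatible inner splitting the same is true of $[B_k,\,C_k,\,N_k]$, with $d=|(N_k)_{pp}|+|(C_k)_{pp}|$.

All these matrices are therefore $\theta$-dominant for some $\theta\in[r,1)$, and in case (ii) we may take $\theta=r$. In either case $\beta(\theta)<1$ and $\gamma(\theta)<1$. By (3.4), preceded by Lemma 2.2 if the inner splitting is an ILU factorization,

$$\|B_k^{-1}(C_ky+N_kx)\|_\infty\le\theta\max\{\|x\|_\infty,\|y\|_\infty\}.$$

Induction on $j$ in (2.4) gives $\|y^{(k,j)}\|_\infty\le\beta(\theta)\|x^{(i-1)}\|_\infty$ for $j\ge1$. Thus (3.3) holds with $\theta$ in place of $r$. $\square$

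**Remark 3.2.** Case (i) contains Theorems 3.2 and 3.4 of [6], the latter of which is due to Yun [5]. For ILU inner splittings and $0<\omega_k\le1$, Theorem 3.5 of [6] states the range $0<\omega<2/(1+\rho^*)$. Here $\rho^*$ is the spectral radius of $|H_i|$, where $H_i$ is the iteration matrix of step $i$ for $\omega=1$. We do not recover this statement, and Example 4.2 shows that it can fail when $s(k,i)$ depends on $i$.

## 4. Examples

Both examples use

$$A=\begin{pmatrix}1&-a\\-a&1\end{pmatrix},\qquad 0<a<1,$$

for which $J=I-A$ and $\rho=a$.

**Example 4.1.** In Algorithm 2.1 take $M_k=I$, $s(k,i)=1$ and $\omega_k=\alpha\ge1$ for all $k$. Then $\bar\rho=\alpha a+\alpha-1$, and each outer step multiplies the error $(1,-1)^{\mathrm T}$ by $1-\omega-\omega\bar\rho$. This factor is $-1$ when $\omega=2/(1+\bar\rho)$, and also when $\omega=1$ and $\alpha=2/(1+\rho)$. So neither strict upper bound in (3.1) can be replaced by a weak one in general.

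**Example 4.2.** In Algorithm 2.2 take $a=1/2$, $K=2$, $E_1=\operatorname{diag}(1,0)$, $E_2=\operatorname{diag}(0,1)$, $M_k=A$, $N_k=0$ and $\omega_1=\omega_2=1$. Let $Q$ contain both off-diagonal positions, so that the ILU inner splittings have $B_k=I$ and $C_k=J$.

Let $(s(1,i),s(2,i))$ be $(1,3)$ for odd $i$ and $(3,1)$ for even $i$. Then $H_i$ alternates between

$$H=E_1J+E_2J^3=\begin{pmatrix}0&1/2\\1/8&0\end{pmatrix}$$

and $H^{\mathrm T}$. Thus $\rho(|H_i|)=1/4$ for every $i$, and [6, Theorem 3.5] admits all $0<\omega<8/5$.

For $\omega=3/2$, two consecutive steps multiply the error by $T^{\mathrm T}T$, where

$$T=\tfrac32H-\tfrac12I=\begin{pmatrix}-1/2&3/4\\3/16&-1/2\end{pmatrix}.$$

The vector $z=(1,-2)^{\mathrm T}$ has $Tz=(-2,19/16)^{\mathrm T}$, so $\|Tz\|_2^2>5=\|z\|_2^2$. Hence $\rho(T^{\mathrm T}T)>1$, and the method diverges for some initial vectors. By Theorem 3.3(ii), it converges for $0<\omega<4/3$.

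## 5. Conclusion

Under the hypotheses of [6, Theorem 3.1], each splitting only redistributes the off-diagonal entries of $A$. One weighted maximum norm then makes every step of the method a contraction, on the full parameter range (3.1). Incomplete elimination preserves the same row dominance, which yields the ILU and two-stage results of Theorems 3.2 and 3.3. Example 4.2 shows that, in the nonstationary setting, bounds on the individual spectral radii cannot replace such a common norm.

## References

[1] D.P. O'Leary, R.E. White, Multi-splittings of matrices and parallel solution of linear systems, SIAM J. Algebr. Discrete Methods 6 (1985) 630–640.

[2] A. Frommer, G. Mayer, Convergence of relaxed parallel multisplitting methods, Linear Algebra Appl. 119 (1989) 141–152.

[3] J. Mas, V. Migallón, J. Penadés, D.B. Szyld, Nonstationary parallel relaxed multisplitting methods, Linear Algebra Appl. 241–243 (1996) 733–747.

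[4] R. Bru, V. Migallón, J. Penadés, D.B. Szyld, Parallel, synchronous and asynchronous two-stage multisplitting methods, Electron. Trans. Numer. Anal. 3 (1995) 24–38.

[5] J.H. Yun, Convergence of nonstationary multisplitting methods using ILU factorizations, J. Comput. Appl. Math. 180 (2005) 245–263.

[6] G.-H. Cheng, T.-Z. Huang, Y.-F. Jing, L.-T. Zhang, Convergence behaviors of multisplitting methods with $K+1$ relaxed parameters, J. Comput. Appl. Math. 229 (2009) 61–69.

[7] A. Frommer, D.B. Szyld, H-splittings and two-stage iterative methods, Numer. Math. 63 (1992) 345–356.

[8] C. Liu, C. Li, Nonstationary relaxed multisplitting methods for solving linear complementarity problems with H-matrices, arXiv:1803.02541 (2018).

[9] T.P. Wihler, A generalized Sassenfeld criterion and its relation to H-matrices, Electron. Trans. Numer. Anal. 58 (2023) 621–628.

[10] J.-G. Hu, Estimates of $\|B^{-1}A\|_\infty$ and their applications, Math. Numer. Sin. 4 (1982) 272–282.

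[11] A. Frommer, D.B. Szyld, On the convergence of randomized and greedy relaxation schemes for solving nonsingular linear systems of equations, arXiv:2209.03757 (2022).

[12] D. Carlson, T.L. Markham, Schur complements of diagonally dominant matrices, Czechoslovak Math. J. 29 (1979) 246–251.

[13] T.A. Manteuffel, An incomplete factorization technique for positive definite linear systems, Math. Comp. 34 (1980) 473–497.

[14] A. Messaoudi, On the stability of the incomplete LU factorizations and characterizations of H-matrices, Numer. Math. 69 (1995) 321–331.
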